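\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\expit}{expit}

\title{A short justification of the balanced estimand\\
for rescue treatment and of its weighting estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Rescue medication blurs the comparison between the arms of a randomised trial.
The balanced estimand of Michiels, Sotto, Vandebosch and Vansteelandt addresses
this by giving each patient, in both arms, the rescue status that he or she
would have had under control. Their main result is that this estimand is
identified once a sensitivity function is fixed, and that an inverse probability
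weighting estimator of it is consistent and asymptotically linear. We give a
short proof of the whole result. The identification formula and the estimating
equations are instances of one change of measure. The influence function follows
from one Taylor expansion, in which the calibrated parameter drops out. The
argument also settles questions of existence and uniqueness that were left
implicit, and corrects the influence function printed in the original preprint.

\medskip
\noindent\emph{Keywords}: Rescue medication, Natural direct effect,
Post-treatment confounding, Exponential tilting, Calibration, Influence function

\section{Introduction}

Under the ICH E9(R1) addendum (International Council for Harmonisation, 2019
\cite{ich}), the definition of a treatment effect must say how events after
randomisation are handled. The start of rescue medication is such an event.
Ignoring it mixes the effects of two treatments, whereas imagining a trial
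without it may require considerable extrapolation. Michiels et al.\ (2020
\cite{michiels}) therefore proposed the `balanced estimand', in which rescue
remains available but goes to the same patients in both arms. This is a natural
direct effect (Robins and Greenland, 1992 \cite{rg}) in the presence of a
confounder, disease severity, that is affected by treatment.

Their main result is not a numbered theorem. It is developed in sections 3 and 4
and appendices A.2 and A.3 of \cite{michiels}, and has two halves. First, an
exponential tilt model identifies the estimand for each choice of a sensitivity
function, and the data cannot distinguish between these choices. Second, the
resulting inverse probability weighting (IPW) estimator is consistent and
asymptotically linear. We state these halves as Theorems \ref{thm:id} and
\ref{thm:est}, in the general form that allows covariate-dependent
randomisation, any sensitivity function, general parametric models and either
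set of estimating equations.

Our proof rests on two observations. The weighted trial has the same
distribution as the balanced trial, which yields all the required moment
identities at once. Moreover, the estimated weights balance certain functions
exactly. A linear combination of these can thus be subtracted from the outcome
without changing the estimator, and the right combination removes the
first-order effect of estimating the tilt. Beyond calculus and conditional
expectations, we use only the law of large numbers, the central limit theorem
and the contraction principle.

\section{Setting}

We observe $n$ independent copies of $(C,R,L,S,Y)$. Here $C$ is a vector of
baseline covariates, $R$ indicates assignment to active treatment, $L$ is a
vector of post-treatment covariates, $S$ indicates switching to rescue
medication, and $Y$ is the outcome. Let $L^r$, $S^r$ and $Y^{rs}$ be the
potential variables under treatment $r$ and switching status $s$, and let
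$Y^r=Y^{rS^r}$. We assume consistency, $(L,S,Y)=(L^R,S^R,Y^R)$. The balanced
estimand is
\[
\mu=\mu_1-\mu_0,\qquad \mu_r=E(Y^{rS^0}),
\]
where both means are taken to be finite. We write $I_r=1(R=r)$, $X=(C,L^1)$ and
\[
\pi=P(R=1\mid C),\qquad p_1=P(S=1\mid X,R=1),\qquad p_0=P(S^0=1\mid X).
\]
Since $X$ is seen only in the active arm, the observed data determine $\pi$ and
$p_1$, but not $p_0$.

\section{Identification}

The assumptions are those of \cite[appendix A.2]{michiels}.
\begin{enumerate}
\item[(A1)] \emph{Randomisation.} Given $C$, the assignment $R$ is independent
of the potential variables, and $0<\pi<1$.
\item[(A2)] \emph{Ignorability.} $Y^{1s}\ind S\mid X,R=1$ and
$Y^{1s}\ind S^0\mid X$, for $s=0,1$.
\item[(A3)] \emph{Tilt.} For a known function $q_1(X)$ and an unknown function
$q_0(C)$,
\[
p_0=T(q_0+q_1),\qquad\text{where}\quad T(u)=\frac{p_1e^u}{1-p_1+p_1e^u}.
\]
\end{enumerate}
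Assumption (A3) says that $P(S^0=s\mid X)=W_s\,P(S=s\mid X,R=1)$ for $s=0,1$,
with $W_s$ as below. We give each patient the weight $w$:
\[
W_s=\frac{e^{s(q_0+q_1)}}{1-p_1+p_1e^{q_0+q_1}},\qquad
w=\frac{I_1W_S}{\pi}+\frac{I_0}{1-\pi}.
\]

After weighting, each arm is distributed as in the balanced trial. That is, for
every function $g\ge0$, and hence whenever the right-hand side is absolutely
integrable,
\begin{equation}\label{eq:key}
E\{I_r\,w\,g(X,S,Y)\}=E\{g(X,S^0,Y^{rS^0})\},\qquad r=0,1.
\end{equation}
For $r=0$, this is immediate from consistency and (A1). For $r=1$, put
$g_s=g(X,s,Y^{1s})$. Then
\begin{align*}
E\{I_1\,w\,1(S=s)\,g_s\mid X\}
&=W_s\,P(S=s\mid X,R=1)\,E(g_s\mid X) &&\text{by (A1) and (A2)}\\
&=P(S^0=s\mid X)\,E(g_s\mid X) &&\text{by (A3)}\\
&=E\{1(S^0=s)\,g_s\mid X\} &&\text{by (A2)}.
\end{align*}
Summing over $s$ and taking expectations proves (\ref{eq:key}).

Fix $k\in\{0,1\}$ and an integrable vector function $\psi(C)$, and define the
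balancing function
\[
B=(I_1-I_0)(S-k)\,\psi(C).
\]
Up to sign, $wB$ is the estimating function that \cite{michiels} bases on the
switchers ($k=0$) or on the non-switchers ($k=1$).

\begin{theorem}\label{thm:id}
\leavevmode
\begin{enumerate}
\item[(a)] Under (A1)--(A3),
\begin{equation}\label{eq:mom}
E(I_rw)=1,\qquad E(I_rwY)=\mu_r,\qquad E(wB)=0,
\end{equation}
and
\begin{equation}\label{eq:bal}
E\{T(q_0+q_1)\mid C,R=1\}=P(S=1\mid C,R=0).
\end{equation}
\item[(b)] Given $q_1$ and the observed law, equation (\ref{eq:bal}) determines
$w$ almost surely, and hence $\mu$. It determines $q_0(C)$ wherever
$P(0<p_1<1\mid C,R=1)>0$; elsewhere $q_0(C)$ has no effect.
\item[(c)] An observed law with $0<\pi<1$ can arise under (A1)--(A3) with a
given $q_1$ if and only if (\ref{eq:bal}) has a solution $q_0$. If this holds
for one $q_1$, then it holds for all.
\end{enumerate}
\end{theorem}

To obtain (\ref{eq:mom}), take $g=1$, $g=y$ and $g=(s-k)\psi(c)$ in
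(\ref{eq:key}). By (A1) and (A3), both sides of (\ref{eq:bal}) equal
$P(S^0=1\mid C)$. This proves (a). Parts (b) and (c) follow from the
monotonicity of $T$ (see appendix \ref{app:id}). Note that in the control arm we
only used the independence of $R$ from $Y^0$ and from $S^0$ separately, given
$C$. The conditional independences listed in \cite{michiels} therefore suffice
in place of (A1).

\section{Inverse probability weighting (IPW) estimator}

Suppose that $\pi$, $p_1$ and $q_1$ are known up to a finite-dimensional
parameter $\alpha$, and $q_0$ up to $\alpha$ and a further parameter $\lambda$
of the same dimension as $\psi$. The weight is then a function
$w(\alpha,\lambda)$, with gradient $\dot w=(\dot w_\alpha',\dot w_\lambda')'$.
Quantities written without arguments are evaluated at the true value
$(\alpha_*,\lambda_*)$, and $\Pn$ denotes the sample mean. The estimator of
\cite{michiels} is computed as follows.
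\begin{enumerate}
\item Fit the models for $\pi$ and $p_1$, giving $\hat\alpha$.
\item Solve $\Pn\{w(\hat\alpha,\lambda)B\}=0$ for $\hat\lambda$, and put
$\hat w=w(\hat\alpha,\hat\lambda)$.
\item Put $\hat\mu_r=\Pn(I_r\hat wY)/\Pn(I_r\hat w)$ and
$\hat\mu=\hat\mu_1-\hat\mu_0$.
\end{enumerate}

Michiels et al.\ leave their regularity conditions implicit. We use the usual
ones, and verify them below for their logistic models.
\begin{enumerate}
\item[(R1)] $\hat\alpha-\alpha_*=\Pn\phi_\alpha+o_p(n^{-1/2})$, where
$\phi_\alpha$ has mean zero and finite variance.
\item[(R2)] On a neighbourhood of the true value, $w$ is continuously
differentiable and $(w+|\dot w|)(1+|Y|+|\psi|)$ is bounded by a fixed
square-integrable variable.
\item[(R3)] The matrix $H=E(B\dot w_\lambda')$ is invertible.
\end{enumerate}
A \emph{consistent root} of an equation is a sequence that converges in
probability to the true value and solves the equation with probability tending
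to one. Define the residuals
\[
\eps_r=I_r(Y-\mu_r)-\beta_r'B,\qquad
\beta_r'=E\{I_r(Y-\mu_r)\dot w_\lambda'\}H^{-1}.
\]
The coefficient $\beta_r$ is chosen so that $E(\eps_r\dot w_\lambda')=0$.

\begin{theorem}\label{thm:est}
Under (A1)--(A3) and (R1)--(R3), the equation in step 2 has a consistent root.
For every consistent root and $r=0,1$,
\[
\hat\mu_r-\mu_r=\Pn\phi_r+o_p(n^{-1/2}),\qquad
\phi_r=w\eps_r+E(\eps_r\dot w_\alpha')\,\phi_\alpha .
\]
Hence $\hat\mu$ is consistent, has influence function $\phi=\phi_1-\phi_0$, and
$\sqrt n(\hat\mu-\mu)$ converges in law to $N(0,E\phi^2)$.
\end{theorem}

The proof is in appendix \ref{app:if}. The models for which \cite{michiels}
computes an influence function are
\begin{equation}\label{eq:logit}
\pi=\expit(\theta'V_0),\qquad p_1=\expit(\omega'Z),\qquad
p_0=\expit(\lambda'V+\rho\,\omega_3'L^1).
\end{equation}
Here $V=(1,C')'$, the vector $Z$ stacks $V$ and $L^1$, $\omega_3$ is the
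coefficient of $L^1$ in $\omega$, and $\rho$ is a known sensitivity parameter.
We allow $V_0=V$ or $V_0=1$; the latter makes $\hat\pi$ the sample mean of $R$.
These models satisfy (A3) with $q_1=(\rho-1)\omega_3'L^1$. Take $\psi=V$,
estimate $\alpha=(\theta',\omega')'$ by maximum likelihood, and write
\[
U=\begin{pmatrix}(R-\pi)V_0\\ R(S-p_1)Z\end{pmatrix},\qquad
D=U-\rho R(S-p_0)\begin{pmatrix}0\\ L^1\end{pmatrix},\qquad
\eps=\eps_1-\eps_0,
\]
where the zero block fills all coordinates except those of $\omega_3$.

\begin{corollary}
Assume (A1), (A2) and (\ref{eq:logit}). Suppose that $E(ZZ')$ is invertible,
$Ee^{t|Z|}<\infty$ for all $t$, and $E|Y|^{2+\delta}<\infty$ for some
$\delta>0$. Then (R1)--(R3) hold, step 2 has exactly one solution with
probability tending to one, and
\begin{equation}\label{eq:if}
\phi=w\eps-E(w\eps D')\,\{E(UU')\}^{-1}U .
\end{equation}
If estimates and sample means are substituted in (\ref{eq:if}), the sample
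variance of the result is consistent for $E\phi^2$.
\end{corollary}

This is proved in appendix \ref{app:logit}. The moment condition on $Z$ covers
bounded covariates, as well as the normal covariates in the simulations of
\cite{michiels}. Formula (\ref{eq:if}) differs from the one in
\cite[appendix A.3]{michiels}, which appendix \ref{app:check} shows to need
correction.

\section{Discussion}

We have reduced the main result of Michiels et al.\ to one change of measure,
one monotonicity argument and one expansion. Their derivation is the only
earlier one known to us. It obtains the weighting formula and the non-switcher
equations by separate chains of conditional expectations, and the switcher
equations by analogy. Here all three are cases of (\ref{eq:key}). The larger
saving concerns the influence function. The original derivation expands
$\hat\mu_1$ and $\hat\mu_0$ separately, computes an influence function for
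$\hat\lambda$, and differentiates the weights block by block for switchers and
non-switchers. Those pages are replaced by displays (\ref{eq:exp}) and
(\ref{eq:score}). The remainder of our appendix supplies steps that were
asserted or assumed there: the uniqueness of $q_0$, a full-data law for each
$q_1$, and the existence and consistency of $\hat\lambda$.

The individual devices are not new. Weights such as $W_S$ are the
ratio-of-mediator-probability weights of Hong (2010 \cite{hong}). Hong et al.\
(2023 \cite{hyq}) use such weights under post-treatment confounding, but model
the joint law of $L^0$ and $L^1$ instead of assuming (A3). Robins et al.\ (2000
\cite{rrs}) showed for missing data that a known selection bias function
determines a unique intercept function and cannot be tested; see also Franks et
al.\ (2020 \cite{franks}). Appendix \ref{app:id} follows that pattern.
Subtracting an estimating function to cancel a nuisance derivative goes back to
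Neyman (1959 \cite{neyman}), and is familiar from Randles (1982 \cite{randles})
and from calibration in surveys (Deville and S\"arndal, 1992 \cite{ds}). Our
lemma on roots is a version of the argument of Foutz (1977 \cite{foutz}). One
could instead stack all the estimating equations and invoke a general theorem
(Newey and McFadden, 1994 \cite{nm}). That route still requires a proof of
consistency and the inversion of the stacked Jacobian.

The asymptotic results concern correctly specified parametric models and a
single switching time. They do not account for the variable selection and
imputation in the data analysis of \cite{michiels}. We have also not revisited
the approximation that is used there to interpret $\rho$ as a correlation, as
neither theorem depends on it.

\begin{thebibliography}{99}

\bibitem{ds} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey
sampling. \emph{Journal of the American Statistical Association}, 87:376--382,
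1992.

\bibitem{foutz} R. V. Foutz. On the unique consistent solution to the likelihood
equations. \emph{Journal of the American Statistical Association}, 72:147--148,
1977.

\bibitem{franks} A. Franks, A. D'Amour and A. Feller. Flexible sensitivity
analysis for observational studies without observable implications.
\emph{Journal of the American Statistical Association}, 115:1730--1746, 2020.

\bibitem{hong} G. Hong. Ratio of mediator probability weighting for estimating
natural direct and indirect effects. In \emph{Proceedings of the American
Statistical Association, Biometrics Section}, 2010.

\bibitem{hyq} G. Hong, F. Yang and X. Qin. Posttreatment confounding in causal
mediation studies: a cutting-edge problem and a novel solution via sensitivity
analysis. \emph{Biometrics}, 79, 2023. arXiv:2107.11014.

\bibitem{ich} International Council for Harmonisation. \emph{Addendum on
estimands and sensitivity analysis in clinical trials, E9(R1)}, 2019.

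\bibitem{michiels} H. Michiels, C. Sotto, A. Vandebosch and S. Vansteelandt. A
novel estimand to adjust for rescue treatment in clinical trials.
arXiv:2009.12052, 2020. All our references are to this preprint; we have not
examined the journal version (\emph{Statistics in Medicine}, 2021).

\bibitem{nm} W. K. Newey and D. McFadden. Large sample estimation and hypothesis
testing. In \emph{Handbook of Econometrics}, volume 4, pages 2111--2245.
Elsevier, 1994.

\bibitem{neyman} J. Neyman. Optimal asymptotic tests of composite statistical
hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume},
pages 213--234. Wiley, 1959.

\bibitem{randles} R. H. Randles. On the asymptotic normality of statistics with
estimated parameters. \emph{Annals of Statistics}, 10:462--474, 1982.

\bibitem{rg} J. M. Robins and S. Greenland. Identifiability and exchangeability
for direct and indirect effects. \emph{Epidemiology}, 3:143--155, 1992.

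\bibitem{rrs} J. M. Robins, A. Rotnitzky and D. O. Scharfstein. Sensitivity
analysis for selection bias and unmeasured confounding in missing data and
causal inference models. In \emph{Statistical Models in Epidemiology, the
Environment, and Clinical Trials}, pages 1--94. Springer, 2000.

\end{thebibliography}

\appendix
\section{Balanced estimand}

\subsection{Identification}\label{app:id}

We prove parts (b) and (c) of Theorem \ref{thm:id}. For fixed $C$, consider
\[
h(t)=E\{T(t+q_1)\mid C,R=1\},\qquad t\in\mathbb R,
\]
which is determined by $q_1$ and the observed law. By bounded convergence, $h$
is continuous, with limits
\[
a=P(p_1=1\mid C,R=1)\quad\text{and}\quad b=P(p_1>0\mid C,R=1)
\]
at $-\infty$ and $+\infty$. If $a<b$, then $h$ is a strictly increasing
bijection onto $(a,b)$, because $T$ is strictly increasing where $0<p_1<1$ and
constant elsewhere. If $a=b$, then $p_1\in\{0,1\}$ almost surely, so $h\equiv a$
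and $W_S=1$ in the active arm, whatever the value of $q_0$. This proves (b).

In both cases the range of $h$ does not depend on $q_1$. Neither, therefore,
does the solvability of (\ref{eq:bal}). The solution can be taken measurable in
$C$: put $q_0=0$ where $a=b$, and note that elsewhere $q_0>t$ exactly when
$h(t)<P(S=1\mid C,R=0)$.

By (a), solvability is necessary in (c). Conversely, given a solution, draw
$(C,R)$ from the observed law and then, without using $R$, draw in turn:
\begin{enumerate}
\item $L^1$ from the observed law of $L$ given $C$ and $R=1$;
\item independently given $X$, Bernoulli variables $S^1$ and $S^0$ with means
$p_1$ and $T(q_0+q_1)$, and each $Y^{1s}$ from the observed law of $Y$ given
$X$, $S=s$ and $R=1$ (put $Y^{1s}=0$ where $S=s$ has conditional probability
zero);
\item $(L^0,Y^0)$ from the observed law of $(L,Y)$ given $C$, $S=S^0$ and $R=0$,
and put $Y^{00}=Y^{01}=Y^0$.
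\end{enumerate}
By construction, (A1)--(A3) hold and the active arm has the observed law. So
does the control arm, since (\ref{eq:bal}) gives $S^0$ the correct law given
$C$. \qed

\subsection{Influence function}\label{app:if}

We first record two elementary facts. Let $f_\gamma$ be a function of one
observation that is continuous in $\gamma$ and has an integrable bound near
$\gamma_*$. Then, for every sequence $\delta_n\to0$,
\begin{equation}\label{eq:lln}
\sup_{|\gamma-\gamma_*|\le\delta_n}|\Pn f_\gamma-Ef_{\gamma_*}|=o_p(1).
\end{equation}
Indeed, the left side is at most
$|\Pn f_{\gamma_*}-Ef_{\gamma_*}|+\Pn\sup|f_\gamma-f_{\gamma_*}|$, and the mean
of the last term tends to zero by dominated convergence. Any consistent
estimator lies in such a shrinking ball with probability tending to one.

\begin{lemma}
Let $G_n$ be random continuously differentiable maps from a neighbourhood of
$t_*\in\mathbb R^d$ to $\mathbb R^d$. Suppose that $G_n(t_*)=O_p(n^{-1/2})$, and
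that $\dot G_n=J+o_p(1)$ uniformly on every sequence of balls shrinking to
$t_*$, with $J$ invertible. Then $G_n$ has a consistent root, and every
consistent root satisfies $\hat t-t_*=-J^{-1}G_n(t_*)+o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
On the ball $|t-t_*|\le n^{-1/4}$, the map $t\mapsto t-J^{-1}G_n(t)$ has
derivative $o_p(1)$ and moves the centre by $O_p(n^{-1/2})$. With probability
tending to one it is thus a contraction of the ball into itself, and its fixed
point is a root. For any consistent root, integrating $\dot G_n$ from $t_*$ to
$\hat t$ gives $0=G_n(t_*)+\{J+o_p(1)\}(\hat t-t_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $G_n(\lambda)=\Pn\{w(\hat\alpha,\lambda)B\}$. Since $E(wB)=0$, (R1) and (R2)
give $G_n(\lambda_*)=\Pn(wB)+O_p(|\hat\alpha-\alpha_*|)=O_p(n^{-1/2})$. By
(\ref{eq:lln}), the lemma applies with $J=H$. So a consistent root exists, and
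every such root has $\hat\lambda-\lambda_*=O_p(n^{-1/2})$.

Because $\Pn(\hat wB)=0$, the first equality below is exact. The second follows
by integrating $\dot w$ along the segment from the true to the estimated
parameters and using (\ref{eq:lln}):
\begin{equation}\label{eq:exp}
\begin{split}
(\hat\mu_r-\mu_r)\,\Pn(I_r\hat w)&=\Pn(\hat w\eps_r)\\
&=\Pn(w\eps_r)+E(\eps_r\dot w_\alpha')(\hat\alpha-\alpha_*)\\
&\qquad+E(\eps_r\dot w_\lambda')(\hat\lambda-\lambda_*)+o_p(n^{-1/2}).
\end{split}
\end{equation}
The term in $\hat\lambda$ vanishes by the choice of $\beta_r$, so the right side
is $\Pn\phi_r+o_p(n^{-1/2})$ by (R1). By (\ref{eq:mom}) and (\ref{eq:lln}),
$E\phi_r=0$ and $\Pn(I_r\hat w)=1+o_p(1)$. As $\phi_r$ has finite variance, the
central limit theorem completes the proof.
\end{proof}

\subsection{Logistic models}\label{app:logit}

We prove the corollary. The weight is a product of Bernoulli probabilities and
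their inverses:
\[
w=\frac{1}{\pi^R(1-\pi)^{1-R}}
\left\{\frac{p_0^S(1-p_0)^{1-S}}{p_1^S(1-p_1)^{1-S}}\right\}^{R}.
\]
The derivative of a Bernoulli log probability with respect to the log odds is
the observation minus its mean. Hence, at every parameter value,
\begin{equation}\label{eq:score}
\dot w_\lambda=wR(S-p_0)V,\qquad \dot w_\alpha=-wD .
\end{equation}
On bounded parameter sets, $w+|\dot w|\le Ke^{K|Z|}$ for a constant $K$, so (R2)
follows from H\"older's inequality. By (\ref{eq:score}) and (\ref{eq:key}),
\[
H=E\{(S^0-k)(S^0-p_0)VV'\}=E\{p_0(1-p_0)VV'\}.
\]
This matrix is positive definite, which gives (R3). The derivative of $-U$ is
block diagonal, with blocks $\pi(1-\pi)V_0V_0'$ and $Rp_1(1-p_1)ZZ'$. Its mean
at the true value is positive definite and equals $E(UU')$. Since $EU=0$, the
lemma applies to $-\Pn U$ and gives a consistent root with
$\phi_\alpha=\{E(UU')\}^{-1}U$.

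For uniqueness, let $G_n$ be either $-\Pn U$ or the function in step 2. In both
cases $\dot G_n$ is symmetric and positive semidefinite everywhere; in the
second case it equals $\Pn\{wR(S-k)(S-p_0)VV'\}$, and $(S-k)(S-p_0)\ge0$. With
probability tending to one, it is positive definite at the consistent root
$\hat t$, and then
\[
u'G_n(\hat t+u)=\int_0^1u'\dot G_n(\hat t+xu)\,u\,dx>0
\qquad\text{for all }u\ne0.
\]
Both roots are thus unique. The first maximises the concave log likelihood,
which gives (R1). Theorem \ref{thm:est} and (\ref{eq:score}) now yield
(\ref{eq:if}).

Finally, $\phi=c'f$ for a constant vector $c$, where $f$ stacks $wI_r$ and
$wI_rY$ ($r=0,1$), $wB$ and $U$. Its estimate is $\hat c'\hat f$, where $\hat c$
is a continuous function of sample means to which (\ref{eq:lln}) applies. The
same bounds allow us to apply (\ref{eq:lln}) to $f$ and $ff'$. Hence
$\hat c\to c$, $\Pn\hat f\to Ef$ and $\Pn(\hat f\hat f')\to E(ff')$ in
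probability, and the sample variance converges to $E\phi^2$. \qed

\section{Comparison with the earlier influence function}\label{app:check}

This appendix is not used in the proofs. In \cite[appendix A.3]{michiels}, the
influence function of $\hat\lambda$ lacks the factor $H^{-1}$ and the
contribution of $\hat\omega$. In addition, $\Pn(I_rw)$ is replaced by $1$ in
terms that are multiplied by $\sqrt n$.

To see that the formula is affected, take $k=0$, no covariates $C$ or $L$, and
$Y^{rs}=s$. Whenever all four values of $(R,S)$ occur in the sample, the fitted
models are saturated and $\Pn(I_r\hat w)=1$. Then $\hat\mu=\Pn(\hat wB)=0$, so
the influence function of $\hat\mu$ must be zero. In the control arm, however,
the expression in \cite{michiels} equals
\[
\{p_0(1-p_0)-1\}\,\frac{S}{1-\pi}+\text{constant},
\]
which has positive variance.

\end{document}
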